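# The Best-Case Pareto Frontier of Model Selection in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Nowak (2022) showed that a linear bandit algorithm cannot have the oracle regret $\widetilde O(\sqrt{d_\star T})$ for every value of the unknown intrinsic dimension $d_\star$. Their proof uses one orthogonal action set. We ask which action sets escape this price, and show that no spanning action set of polynomial size does. Call $\alpha\in[0,1)$ an oracle level of an algorithm if it attains the oracle rate at $d_\star=T^\alpha$. On every spanning action set with $T^\kappa$ arms, the oracle levels sum to at most $\kappa$, and on the best action sets this is the only constraint. With $d^\kappa$ arms in $\mathbb R^d$ and a long polynomial horizon, the best power-law guarantee that any spanning action set permits is $d_\star^{\kappa/(2\kappa-1)}\sqrt T$. Adaptation at a polylogarithmic cost first becomes possible with $\exp(\Theta(\log^2 d/\log\log d))$ arms. These results rest on an experimental design condition that determines the frontier of each finite action set up to a factor $O(\sqrt{\log(KT)})$.

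## 1 INTRODUCTION

In model selection for linear bandits, the rewards of $K$ arms in $\mathbb R^d$ depend only on their first $d_\star$ features. A learner who knows $d_\star$ can achieve regret $\widetilde O(\sqrt{d_\star T})$, with polylogarithmic dependence on $K$ (Chu et al., 2011). Foster et al. (2019) asked what is possible without this knowledge. Subsequent answers fall into two groups.

1. **Guarantees in Favorable Cases.** Statistical tests can locate the model when the features are well conditioned (Foster et al., 2019) or the nonzero coefficients are large (Ghosh et al., 2021). The shape of the action set can also help. On the hypercube one can adapt even to unknown sparsity (Lattimore et al., 2015), but the hypercube has $2^d$ arms.

2. **Worst-Case Frontiers.** Zhu and Nowak (2022) proved that regret $B$ in a small dimension forces regret $\Omega(DT/B)$ in a larger dimension $D\le B$. Their algorithms match this bound, as does the corralling method of Pacchiano et al. (2020). Each of their Pareto optimal rates meets the oracle rate at exactly one hardness level $\alpha=\log d_\star/\log T<1$. Marinov and Zimmert (2021) found the worst-case frontier for general contextual bandits.

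These lower bounds choose the action set, and they fail on some other action sets. Suppose an arm consists of one of $k$ basic options together with one of $D\gg k$ additional options. If only the basic option affects the reward, the learner can explore the additional options at no cost. The oracle rate is then attainable at two levels, using about $kD$ arms.

Could a better arrangement of a moderate number of arms remove the price altogether? We show that it cannot. Each successive violation of the Zhu–Nowak trade-off multiplies the required number of arms by the dimension at which it occurs, whatever the geometry of the action set.

### 1.1 Contribution and Outline

- In Section 3 we prove a lower bound for model selection that applies to every spanning action set and depends on the set only through its size.
- In Section 4 we give an algorithm that attains the frontier of any given finite action set up to a factor $O(\sqrt{\log(KT)})$. We also construct binary action sets that match the lower bound. They are *expressive* in the sense of Zhu and Nowak, that is, closed under truncation.
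- In Section 5 we determine how many arms a regret guarantee requires, and derive the three exact statements in the abstract.

All proofs are in the appendices.

### 1.2 Other Related Work

**Limits of Adaptation.** Pareto frontiers are known for multi-armed bandits (Lattimore, 2015) and continuum-armed bandits (Hadiji, 2019). Tirinzoni et al. (2022) give asymptotic, instance-dependent lower bounds for nested features. Zhu et al. (2022) obtain geometry-dependent guarantees for model selection in pure exploration. Maiti et al. (2026) prove pure exploration lower bounds for every spanning action set of known dimension. To our knowledge, the least size of an action set that permits adaptation has not been studied.

**Experimental Design.** Our design condition resembles the allocation problems of Lattimore and Szepesvári (2017) and Wagenmaker et al. (2021), except that one design must serve all larger models. Our algorithm combines such designs with robust estimation as in Camilleri et al. (2021) and the selection rule of Lepski (1990). The product example above is a factored bandit (Zimmert and Seldin, 2018). The main new tool is the counting argument behind Theorem 1.

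## 2 PROBLEM SETTING

The action set $\mathcal A\subset\mathbb R^d$ is fixed, has $K$ arms, and spans $\mathbb R^d$. Spanning means that no feature is a linear combination of earlier ones; such a feature could be deleted. Let $V_k$ be the $k$-dimensional space of functions on $\mathcal A$ spanned by the first $k$ features, and let
$$\mathcal F_k=\{f\in V_k:\|f\|_\infty\le1\}.$$

In each of $T\ge16$ rounds, the learner picks $A_t\in\mathcal A$ and observes $X_t=f_\star(A_t)+\eta_t$, where $f_\star\in\mathcal F_{d_\star}$. The noise is independent and 1-sub-Gaussian, and our lower bounds use standard Gaussian noise. We write $R_T(k)$ for the worst-case expected regret of an algorithm over $\mathcal F_k$.

Zhu and Nowak bound the Euclidean norms of the arms and the parameter, which implies $\|f_\star\|_\infty\le1$. We bound the rewards directly because a statement about all action sets must be scale free. Under norm bounds, shrinking the features makes any problem trivial.

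For a function $g$ on $\mathcal A$, its gap function is $\Delta_g=\max g-g$. For a measure $\nu$ on $\mathcal A$, put $\nu(h)=\sum_a\nu(a)h(a)$ and $\|h\|_\nu^2=\nu(h^2)$. The letter $C$ denotes universal constants.

**Profiles.** A *profile* is a nondecreasing sequence $r=(r_1,\dots,r_d)$ with $r_k\in[\sqrt k,\infty]$. An algorithm *attains* $r$ if $R_T(k)\le r_k\sqrt T$ for all $k$. The oracle profile is $r_k=\sqrt k$.

**Violations and Chains.** In this notation the Zhu–Nowak trade-off reads $r_kr_D\gtrsim D$. Put $\Lambda=2^{20}\log_2T$. We call $(k,D)$ a *violation*, written $k\prec D$, if
$$\Lambda\, r_kr_D\le D.$$
The definition of a profile gives two properties:
$$k\prec D\ \Rightarrow\ D\ge\Lambda^2k,\qquad\qquad i\le k\prec D\ \Rightarrow\ i\prec D.\tag{1}$$
So $\prec$ is a strict partial order on $[d]$. A *chain* is a subset of $[d]$ that it orders totally. The empty set and all singletons are chains.

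## 3 A LOWER BOUND FOR EVERY ACTION SET

**Theorem 1.** *Suppose an algorithm attains the profile $r$ on a spanning action set with $K$ arms. Let $d_0\prec d_1\prec\dots\prec d_m$ be a chain with $m\ge1$ such that*
$$12\,r_{d_m}\prod_{j=1}^m\frac{2^{20}\,r_{d_j}^2}{d_j}\le\sqrt T.\tag{2}$$
*Then*
$$K\ \ge\ \prod_{j=0}^m\frac{d_j}{16}.$$
*Condition (2) always holds if $T\ge d_m^4$.*

**Interpretation of Theorem 1.** Suppose an algorithm attains the oracle rate at levels $\alpha_0<\dots<\alpha_m<1$. Then the dimensions $T^{\alpha_j}$ form a chain, and each factor of the product in (2) is $T^{o(1)}$. The action set must therefore have about $T^{\alpha_0+\dots+\alpha_m}$ arms. This is the size of a product with one factor for each level.

The proof passes through a condition that involves no algorithm.

**Definition 1.** A profile $r$ is *feasible* for $\mathcal A$ if the following holds. For every $k$ with $r_k<\infty$ and every $g\in V_k$ with $\|g\|_\infty\le\sqrt T$, there is a probability measure $\mu$ on $\mathcal A$ such that
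$$\mu(\Delta_g)\le r_k\qquad\text{and}\qquad|h(a)|\le\big(r_D+\Delta_g(a)\big)\|h\|_\mu\tag{3}$$
for all $a\in\mathcal A$, all $D\ge k$ with $r_D<\infty$, and all $h\in V_D$.

The first inequality says that $\mu$ is cheap if the small model is right. The second says that $\mu$ notices any perturbation in a larger model that would make some arm much better than the current optimum.

**Theorem 2.** *If an algorithm attains $r$ on $\mathcal A$, and the finite entries of $r$ are at most $\sqrt T/12$, then $12r$ is feasible for $\mathcal A$.*

To count arms, we follow the set of near-optimal arms of a reward function $g\in V_k$. If $k\prec D$, the learner cannot afford to explore $V_D$ through suboptimal arms, so this set must account for at least half of the directions in $V_D$. A random perturbation in those directions then produces $g'\in V_D$ whose near-optimal set is smaller by a factor $D/16$. We repeat this step along the chain and observe that the last set is nonempty.

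Theorem 2 also shows that typical random action sets gain nothing from having many arms.

**Proposition 1.** *Suppose one arm exceeds all others in the first feature by at least $\eta\max_{a\in\mathcal A}|a_1|$, where $\eta>0$. Under the hypotheses of Theorem 2, $r_1r_D\ge2^{-11}\eta(D-1)$ for all $D$.*

For $K\ge d$ independent standard Gaussian arms, $\eta$ is of order $1/\log K$ in probability. Such sets obey the worst-case trade-off up to a logarithm.

## 4 A MATCHING ALGORITHM AND MATCHING ACTION SETS

Algorithm 1 keeps a candidate dimension $k_\ell$ and a candidate reward function $f_\ell\in\mathcal F_{k_\ell}$. It samples from the design that Definition 1 assigns to the candidate. It then moves to the smallest model that agrees with the estimates from all larger ones. Within the algorithm, $k$ and $D$ range only over indices at which $r$ is finite.

> **Algorithm 1**
>
> **Input:** the horizon $T$ and a feasible profile $r$ with $r_1<\infty$.
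>
> **Set:** $k_0=1$, $f_0=0$, and $L$ the least odd integer that is at least $16\ln(KT)$.
>
> **For** epochs $\ell=0,1,\dots$, until $T$ rounds have been played:
>
> 1. Choose $\mu_\ell$ satisfying (3) for $k=k_\ell$ and $g=2^\ell f_\ell$.
> 2. Play $L$ blocks of $2^{11}4^\ell$ arms, drawn independently from $\mu_\ell$.
> 3. For each $D\ge k_\ell$ and arm $a$, let $\phi_{D,a}\in V_D$ satisfy $\mu_\ell(\phi_{D,a}h)=h(a)$ for all $h\in V_D$. Let $\widehat f_D(a)$ be the median of the block averages of $\phi_{D,a}(A_t)X_t$. Put $c_D=(\Delta_{f_\ell}+2^{-\ell}r_D)/16$.
> 4. Find the least $k\ge k_\ell$ for which some $f\in\mathcal F_k$ satisfies $|f-\widehat f_D|\le c_D$ on $\mathcal A$ for all $D\ge k$. Set $(k_{\ell+1},f_{\ell+1})=(k,f)$. If there is no such $k$, play arbitrarily from now on.

Step 1 is a semidefinite feasibility problem, and Step 4 consists of linear programs.

### 4.1 Analysis

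The candidate dimension stays at most $d_\star$ with high probability, because $f_\star$ passes the test in Step 4. Although the candidate model may be misspecified, it must agree with the valid estimate $\widehat f_{d_\star}$. This controls the true cost of the next design.

**Theorem 3.** *If $r$ is feasible for $\mathcal A$, then Algorithm 1 attains $C\sqrt{\log(KT)}\,r$.*

Theorems 2 and 3 together determine the attainable profiles of each finite action set up to a factor $O(\sqrt{\log(KT)})$.

### 4.2 Chain Action Sets

Our construction takes the chains themselves as arms:
$$\mathcal C(r)=\{\mathbf 1_S: S\subseteq[d]\text{ is a chain}\}\subseteq\{0,1\}^d.$$
This set contains the standard basis, so it spans $\mathbb R^d$. Subsets of chains are chains, so it is expressive. If $r$ has no violations, then $\mathcal C(r)=\{0,e_1,\dots,e_d\}$, an orthogonal set of the kind used by Zhu and Nowak.

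**Theorem 4.** *Let $r$ be any profile whose finite entries are at most $\sqrt T$. On $\mathcal C(r)$, some algorithm attains $C\log^{5/2}(dT)\,r$.*

## 5 THE BEST-CASE FRONTIER

The number of arms that a profile requires is governed by its largest chain product,
$$\Pi(r)=\max_{S\text{ a chain}}\ \prod_{i\in S}i.$$

**Theorem 5.** *Let $T\ge d^4$, and let $r$ be a profile whose finite entries are at most $\sqrt T$. Every spanning action set on which $r$ is attained has at least $\Pi(r)^{1-o(1)}$ arms. The set $\mathcal C(r)$, on which $r$ is attained up to a polylogarithmic factor, has at most $\Pi(r)^{1+o(1)}$ arms. Here $o(1)\to0$ as $d\to\infty$, uniformly in $r$ and $T$.*

The next result concerns the high-dimensional regime of Zhu and Nowak and needs no long horizon.

**Corollary 1 (Oracle levels).** *Let $\kappa\ge1$ and $\mathcal S\subseteq[0,1)$. The following are equivalent.*

1. *There are spanning action sets $\mathcal A_T\subset\mathbb R^T$ with at most $T^{\kappa+o(1)}$ arms, and algorithms for them, such that $R_T(\lfloor T^\alpha\rfloor)\le T^{(1+\alpha)/2+o(1)}$ for each $\alpha\in\mathcal S$.*
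2. $\sum_{\alpha\in\mathcal S}\alpha\le\kappa$.

In particular, no family of spanning action sets of polynomial size admits the oracle rate on an interval of levels of positive length.

For the remaining two results, let $d\to\infty$ with $d^4\le T\le d^c$ for a fixed $c$.

**Corollary 2 (Power laws).** *Let $\kappa\ge1$. Among spanning action sets with at most $d^{\kappa+o(1)}$ arms, the least $\gamma$ for which one can have $R_T(k)\le d^{o(1)}k^\gamma\sqrt T$ uniformly over $k\in[d]$ is*
$$\gamma=\frac{\kappa}{2\kappa-1}.$$

With $O(d)$ arms, the exponent in the worst-case guarantee $\widetilde O(d_\star\sqrt T)$ cannot be improved on any spanning set. With $d^2$ arms the best possible guarantee is $d_\star^{2/3}\sqrt T$, and with $d^3$ arms it is $d_\star^{3/5}\sqrt T$.

**Corollary 3 (Free model selection).** *Fix $A\ge3$. The smallest spanning action set on which some algorithm has $R_T(k)\le(\log d)^A\sqrt{kT}$ for all $k\in[d]$ has $\exp(\Theta(\log^2d/\log\log d))$ arms.*

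## 6 DISCUSSION

A polynomial price for not knowing $d_\star$ is present on every spanning action set of polynomial size. Additional arms can lower it by letting the learner try new features while keeping the best choice for the old ones. Chain action sets do this with the fewest arms, up to lower-order factors.

Two questions remain open. First, at short horizons Corollary 1 settles where the oracle rate can be attained, but we have not determined the least number of arms for profiles whose chains fail (2). Second, the polylogarithmic slack in Theorem 4 leaves open how many arms are needed for adaptation at a constant factor.

## A OMITTED PROOFS FOR SECTION 3

### A.1 Preliminaries

Let $W$ be an $n$-dimensional space of functions on a finite set. If $\|\cdot\|_\nu$ is a norm on $W$ with orthonormal basis $u_1,\dots,u_n$, then
$$\sigma(a)^2:=\sum_iu_i(a)^2=\max_{h\in W,\ \|h\|_\nu\le1}h(a)^2,\qquad\nu(\sigma^2)=n.\tag{4}$$
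The theorem of Kiefer and Wolfowitz (1960) states that some probability measure $p$ makes $\|\cdot\|_p$ a norm on $W$ with $\sigma^2\le n$ everywhere. We use a weighted form.

**Lemma 1.** *Let $W$ be as above, and let $w$ be a positive function on the same set.*

*(a) There is a measure $\nu$ with $\nu(w^2)=n$ and $|h|\le w\|h\|_\nu$ for all $h\in W$.*

*(b) There is a random $h\in W$ such that $\mathbb E\,h(a)^2\le w(a)^2/n$ for every $a$. Each realization satisfies $|h|\le w$, and has $h(b)=w(b)$ at some point $b$.*

*Proof.* Take the Kiefer–Wolfowitz measure $p$ for the space $\{h/w:h\in W\}$. Then (a) holds with $\nu=np/w^2$.

For (b), let $u_1,\dots,u_n$ be a $p$-orthonormal basis of that space, and put $\Gamma(a,b)=\sum_iu_i(a)u_i(b)$. The function $\Gamma(b,b)$ is at most $n$ and has $p$-average $n$, so it equals $n$ on the support of $p$. By Cauchy–Schwarz, $|\Gamma|\le n$. Draw $b\sim p$ and set $h=w\,\Gamma(\cdot,b)/n$. The moment bound follows from $\mathbb E\,\Gamma(a,b)^2=\Gamma(a,a)\le n$. ∎

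### A.2 Proof of Theorem 2

Fix $k$ and $g$ as in Definition 1, and put $f=g/(4\sqrt T)\in\mathcal F_k$. Let $\widehat\mu$ be the empirical distribution of the $T$ arms played, and let $\mu=\mathbb E_f\widehat\mu$. The regret bound under $f$ gives $\mu(\Delta_g)\le4r_k$.

Fix $D\ge k$ with $r_D<\infty$, and put $s=12r_D\le\sqrt T$. Suppose the second inequality of (3) fails for the profile $12r$ at this $D$. After rescaling and possibly changing sign, there are $h\in V_D$ and an arm $b$ with
$$|h|\le s+\Delta_g,\qquad h(b)=s+\Delta_g(b),\qquad\|h\|_\mu<1.$$
Since $\|g+h\|_\infty\le4\sqrt T$, the function $f'=(g+h)/(4\sqrt T)$ belongs to $\mathcal F_D$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_f,\mathbb P_{f'})=\tfrac T2\|f-f'\|_\mu^2\le\tfrac1{32}.$$
By Pinsker's inequality, the total variation distance is at most $1/8$.

By Markov's inequality, the event $\{\widehat\mu(|h|)\le4\}$ has probability at least $3/4$ under $f$, and hence at least $5/8$ under $f'$. On this event $\widehat\mu(g+h)\le\max g+4$, whereas $(g+h)(b)=\max g+s$. The expected regret under $f'$ is therefore at least
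$$\frac58\cdot\frac{\sqrt T}{4}(s-4)\ge\frac54\,r_D\sqrt T,$$
where we used $r_D\ge1$. This contradicts the assumption that $r$ is attained. ∎

### A.3 Proof of Theorem 1

Write $N(g)=\{a:\Delta_g(a)\le1\}$, which is never empty. Put $J=\lceil\log_2(1+2\sqrt T)\rceil\le2\log_2T$.

**Lemma 2.** *Let $r$ be feasible, let $k<D$ satisfy $64Jr_kr_D\le D$, and put $q=2^{10}r_D^2/D$. For every $g\in V_k$ with $qr_D\|g\|_\infty\le\sqrt T$, there is $g'\in V_D$ with*
$$|N(g')|\le\frac{16}{D}|N(g)|,\qquad\|g'\|_\infty\le5q\|g\|_\infty+2.$$

*Proof.* Put $\Delta=q\Delta_g$ and $w=1+\Delta$. Then $N(g)=\{\Delta\le q\}$ and $1\le w\le2^J$.

**Step 1: combine designs across scales.** For $i\in[J]$, apply feasibility to $2^{-i}qr_Dg$. This gives a probability measure $\mu_i$ with
$$\mu_i(\Delta)\le2^ir_k/r_D,\qquad|h|\le r_D(1+2^{-i}\Delta)\|h\|_{\mu_i}\quad(h\in V_D).$$
The measure $\nu=\sum_{i=1}^J2^{-i}\mu_i$ has mass at most one and satisfies $\nu(\Delta)\le Jr_k/r_D$.

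Given an arm $a$, choose $i\in[J]$ with $2^{i-1}\le w(a)\le2^i$. Since $\|h\|_{\mu_i}^2\le2^i\|h\|_\nu^2$, we obtain
$$h(a)^2\le8r_D^2\,w(a)\,\|h\|_\nu^2\qquad(h\in V_D,\ a\in\mathcal A).\tag{5}$$
In particular, $\|\cdot\|_\nu$ is a norm on $V_D$.

**Step 2: discard the directions carried by suboptimal arms.** Consider the quadratic form $h\mapsto\nu(h^2\mathbf 1_{\Delta>1})$ on $(V_D,\|\cdot\|_\nu)$. By (4) and (5), its trace is
$$\nu(\sigma^2\mathbf 1_{\Delta>1})\le16r_D^2\,\nu(\Delta)\le16Jr_kr_D\le D/4.$$
So at most $D/2$ of its eigenvalues exceed $1/2$. The remaining eigenvectors span a space $W$ of dimension at least $D/2$, on which
$$\|h\|_\nu^2\le2\,\nu(h^2\mathbf 1_{\Delta\le1}).\tag{6}$$

**Step 3: choose a perturbation.** Draw $h\in W$ from Lemma 1(b) with weight $w$, and let $P=\{a:h(a)\ge w(a)/2\}$. For every arm, $\mathbb E\,h(a)^2\le2w(a)^2/D$. Using (6) for the first bound below and Markov's inequality for the second,
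$$\mathbb E\|h\|_\nu^2\le\frac{16}D,\qquad\mathbb E|P\cap N(g)|\le\frac8D|N(g)|.$$
Divide each of these two nonnegative variables by its bound and add them. The sum has mean at most two, so some realization satisfies both
$$\|h\|_\nu^2\le\frac{32}D,\qquad|P\cap N(g)|\le\frac{16}D|N(g)|.$$

Fix this realization. For $a\in P$, inequality (5) gives $w(a)^2/4\le256\,r_D^2w(a)/D$, that is, $w(a)\le q$. Hence $P\subseteq N(g)$, and $|P|\le16|N(g)|/D$.

**Step 4: perturb the reward.** Let $g'=qg+2h$. Then
$$g'-q\max g=1+2h-w.$$
The right side is at least two at the arm $b$ with $h(b)=w(b)$, and is less than one outside $P$. Thus $N(g')\subseteq P$. The bound on $\|g'\|_\infty$ follows from $|h|\le w\le1+2q\|g\|_\infty$. ∎

*Proof of Theorem 1.* Replace $r_k$ by $\infty$ for $k>d_m$. Every factor of the product in (2) is at least one, so $12r_{d_m}\le\sqrt T$. By Theorem 2, the profile $\bar r=12r$ is feasible. Since $64\cdot144J\le\Lambda$, we have $64J\bar r_{d_{j-1}}\bar r_{d_j}\le d_j$ for $j\in[m]$. Put
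$$q_j=2^{10}\bar r_{d_j}^2/d_j,\qquad M_j=2\prod_{i=1}^j6q_i.$$
Because $1\le6q_j\le2^{20}r_{d_j}^2/d_j$, condition (2) implies
$$q_j\bar r_{d_j}M_{j-1}=\bar r_{d_j}M_j/6\le\sqrt T\qquad(j\in[m]).\tag{7}$$

To start, draw $h$ from Lemma 1(b) with $W=V_{d_0}$ and $w=1$. The set $N(2h)=\{h\ge1/2\}$ has expected size at most $4K/d_0$. So there is $g_0\in V_{d_0}$ with $\|g_0\|_\infty\le M_0=2$ and $|N(g_0)|\le4K/d_0$.

Suppose $g_{j-1}\in V_{d_{j-1}}$ has $\|g_{j-1}\|_\infty\le M_{j-1}$. By (7), Lemma 2 applies to $\bar r$. It gives $g_j\in V_{d_j}$ with
$$|N(g_j)|\le\frac{16}{d_j}|N(g_{j-1})|,\qquad\|g_j\|_\infty\le5q_jM_{j-1}+2\le M_j.$$
After $m$ steps, $1\le|N(g_m)|\le K\prod_{j=0}^m(16/d_j)$, which is the claimed bound.

For the last assertion, $d_{j-1}\prec d_j$ gives $2^{20}r_{d_j}^2/d_j\le r_{d_j}/r_{d_{j-1}}$. These ratios telescope, so the left side of (2) is at most $12r_{d_m}^2\le12(d_m/\Lambda)^2\le d_m^2$. ∎

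### A.4 Proof of Proposition 1

We may assume $r_D<\infty$. Put $s=12r_D$, and let $g$ be the positive multiple of the first feature with $\|g\|_\infty=s$. Take the design $\mu$ for $k=1$ and $g$ given by Theorem 2.

Every arm other than the maximizer $a^\star$ has gap in $[\eta s,2s]$. These arms have total mass at most $12r_1/(\eta s)$, and (3) gives $\sigma\le3s$ for the space $V_D$. Also $\mu(a^\star)\sigma(a^\star)^2\le1$, because $\mu(a^\star)h(a^\star)^2\le\|h\|_\mu^2$. By (4),
$$D=\mu(\sigma^2)\le1+9s^2\cdot\frac{12r_1}{\eta s}=1+\frac{1296\,r_1r_D}{\eta}.\qquad∎$$

## B OMITTED PROOFS FOR SECTION 4

### B.1 Proof of Theorem 3

Assume $r_{d_\star}<\infty$, since otherwise there is nothing to prove. An epoch $\ell$ is started only if $4^\ell\le T$, so the design in Step 1 exists. By (3), $\|\cdot\|_{\mu_\ell}$ is a norm on each space $V_D$ used in Step 3. Hence $\phi_{D,a}$ exists, and
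$$\|\phi_{D,a}\|_{\mu_\ell}\le r_D+2^\ell\Delta_{f_\ell}(a)=16\cdot2^\ell c_D(a).$$

**The Estimates.** Condition on the history before epoch $\ell$, and let $D\ge\max\{d_\star,k_\ell\}$ have $r_D<\infty$. The variable $\phi_{D,a}(A_t)X_t$ has mean $f_\star(a)$ and second moment at most $2\|\phi_{D,a}\|_{\mu_\ell}^2$. Each block average therefore has variance at most $c_D(a)^2/4$. By Chebyshev's inequality, it lies within $c_D(a)$ of $f_\star(a)$ with probability at least $3/4$. By Hoeffding's inequality,
$$|\widehat f_D(a)-f_\star(a)|\le c_D(a)\tag{8}$$
fails with probability at most $e^{-L/8}\le(KT)^{-2}$. There are at most $T$ epochs, $K$ arms and $d\le K$ dimensions. So all the inequalities (8) hold with probability at least $1-1/T$.

**The Invariant.** Write $\Delta_\star=\Delta_{f_\star}$, $\Delta_\ell=\Delta_{f_\ell}$ and $\varepsilon_\ell=2^{-\ell}r_{d_\star}$. We claim that if (8) holds in all epochs before $\ell$, then
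$$k_\ell\le d_\star,\qquad|f_\ell-f_\star|\le\Delta_\star/2+\varepsilon_\ell.\tag{9}$$
This is true for $\ell=0$, since $\varepsilon_0\ge1$. If (9) holds, then $|\max f_\ell-\max f_\star|\le\varepsilon_\ell$, and so
$$|\Delta_\ell-\Delta_\star|\le\Delta_\star/2+2\varepsilon_\ell.\tag{10}$$

Suppose (8) also holds in epoch $\ell$. Then the pair $(d_\star,f_\star)$ passes the test in Step 4, so $k_{\ell+1}\le d_\star$. Both $f_{\ell+1}$ and $f_\star$ lie within $c_{d_\star}$ of $\widehat f_{d_\star}$. By (10),
$$|f_{\ell+1}-f_\star|\le\frac{\Delta_\ell+\varepsilon_\ell}8\le\frac3{16}\Delta_\star+\frac38\varepsilon_\ell\le\frac{\Delta_\star}2+\varepsilon_{\ell+1}.$$
This proves the claim.

**The Regret.** When (9) holds, (10) gives $\Delta_\star\le2\Delta_\ell+4\varepsilon_\ell$. By (3), $\mu_\ell(\Delta_\ell)\le2^{-\ell}r_{k_\ell}\le\varepsilon_\ell$. Hence $\mu_\ell(\Delta_\star)\le6\varepsilon_\ell$.

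Whether (9) holds is determined before epoch $\ell$ begins. A round $t$ in that epoch satisfies $t\le2^{12}L4^\ell$. Failures of (8) contribute at most $2T\cdot T^{-1}$ to the expected regret, so
$$R_T(d_\star)\le2+\sum_{t=1}^T6r_{d_\star}\sqrt{2^{12}L/t}\le Cr_{d_\star}\sqrt{T\log(KT)}.\qquad∎$$

### B.2 Proof of Theorem 4

Identify chains with their indicator vectors, and put $Z=6\log_2T$. We show that $\Lambda\sqrt Z\,r$ is feasible for $\mathcal C(r)$. By (1), chains have $O(\log d)$ elements, so $\log K=O(\log^2d)$. Theorem 3 then gives the result.

Fix $k$ with $r_k<\infty$ and any $g\in V_k$. Let $F=\{i:k\prec i\}$. This set is disjoint from $[k]$, and each of its elements satisfies $i\le r_i^2\le T$.

**Coordinates in $F$.** Deleting coordinates above $k$ does not change $g$, so $g$ has a maximizer $a^\star\subseteq[k]$. For each $i\in F$, the set $a^\star\cup\{i\}$ is a chain by (1), and it is also a maximizer. Put
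$$\nu_0=\delta_{a^\star}+\sum_{i\in F}i^{-1}\delta_{a^\star\cup\{i\}}.$$
This measure has mass at most $2+\ln T$, and $\nu_0(\Delta_g)=0$. For every linear $h$ and $i\in F$,
$$|h(e_i)|=|h(a^\star\cup\{i\})-h(a^\star)|\le2\sqrt i\,\|h\|_{\nu_0}.\tag{11}$$

**Coordinates outside $F$.** For each power of two $s$ with $r_k/2<s\le\sqrt T$, let
$$I_s=\{i\notin F:r_i<2s\}\supseteq[k].$$
Each $i\in I_s$ satisfies $i\le r_i^2<4s^2$ and $i<\Lambda r_kr_i<2\Lambda r_ks$. Hence $|I_s|\le\min\{4s^2,2\Lambda r_ks\}$.

Apply Lemma 1(a), with $w=s+\Delta_g$, to the linear functions on the chains contained in $I_s$. These functions form a space of dimension $|I_s|$. We obtain a measure $\nu_s$ such that, for every linear $h$,
$$|h(a)|\le(s+\Delta_g(a))\|h\|_{\nu_s}\qquad\text{for all chains }a\subseteq I_s.\tag{12}$$
Since $\nu_s(w^2)=|I_s|$, its mass is at most $|I_s|/s^2\le4$, and $\nu_s(\Delta_g)\le|I_s|/s\le2\Lambda r_k$.

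**Combining the Measures.** There are at most $\log_2T$ values of $s$. So $\nu=\nu_0+\sum_s\nu_s$ has mass at most $Z$, and $\nu(\Delta_g)\le\Lambda Zr_k$. Add mass at $a^\star$ until the total is $Z$, and put $\mu=\nu/Z$. Then $\mu(\Delta_g)\le\Lambda r_k$.

Let $D\ge k$ have $r_D<\infty$, and choose $s$ with $s\le r_D<2s$. Take $h\in V_D$ and a chain $a$. The chain $a\cap I_s$ has the same gap as $a$. Each element $i$ of $a\setminus I_s$ either exceeds $D$, in which case $h(e_i)=0$, or belongs to $F\cap[D]$.

Successive elements of a chain grow by a factor of at least four, so $\sum_{i\in a\cap[D]}\sqrt i\le2\sqrt D\le2r_D$. By (11) and (12),
$$|h(a)|\le(5r_D+\Delta_g(a))\|h\|_\nu=\sqrt Z\,(5r_D+\Delta_g(a))\|h\|_\mu.$$
Applying this construction to $g/\sqrt Z$ in place of $g$ gives (3) for $g$ and the profile $\Lambda\sqrt Z\,r$. ∎

## C OMITTED PROOFS FOR SECTION 5

### C.1 Proof of Theorem 5

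Write $\Pi=\Pi(r)$, let $n$ be the largest size of a chain, and put $H=1+\ln d$. Singletons are chains, so $\Pi\ge d$. By (1), $\Pi\ge2^{n(n-1)}$. Hence $n\le1+\sqrt{\log_2\Pi}$ and $H\le1+\ln\Pi$. Both $16^n$ and $eH^n$ are therefore $\Pi^{o(1)}$.

Theorem 1, together with $K\ge d$ for singleton chains, gives the lower bound $K\ge16^{-n}\Pi$.

For the upper bound, every chain $S$ satisfies $1\le\Pi H^n\prod_{i\in S}(iH)^{-1}$. Summing over chains and using $\sum_{i\le d}1/i\le H$,
$$|\mathcal C(r)|\le\Pi H^n\prod_{i=1}^d\Big(1+\frac1{iH}\Big)\le e\,\Pi H^n.$$
The regret guarantee on $\mathcal C(r)$ is Theorem 4. ∎

### C.2 Proof of Corollary 1

Assume the first statement. It suffices to bound the sum of any finitely many levels $\alpha_0<\dots<\alpha_m$ in $\mathcal S$. Since $\kappa\ge1$, we may take $m\ge1$.

Put $d_{-1}=0$ and $d_j=\lfloor T^{\alpha_j}\rfloor$. For $\varepsilon>0$, let $r_k=T^{\alpha_j/2+\varepsilon}$ when $d_{j-1}<k\le d_j$, and let $r_k=\infty$ when $k>d_m$. This profile is attained for large $T$. If $\varepsilon$ is small and $T$ is large, then $d_0\prec\dots\prec d_m$, and the left side of (2) is
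$$O\big(T^{\alpha_m/2+(2m+1)\varepsilon}\big)=o(\sqrt T).$$
Theorem 1 gives $K\ge32^{-m-1}T^{\alpha_0+\dots+\alpha_m}$, so $\sum_j\alpha_j\le\kappa$.

Conversely, assume the second statement. Then $\mathcal S$ is countable. Enumerate it, and let $\mathcal S_T$ consist of its first $\lfloor\ln\ln T\rfloor$ elements, or all of them if there are fewer. Put $r_k=T^{\alpha/2}$ for the least $\alpha\in\mathcal S_T$ with $k\le T^\alpha$, and $r_k=\infty$ if there is none.

By Theorem 4, the oracle rate is attained on $\mathcal C(r)$ at each level of $\mathcal S$. Indices assigned to the same level are incomparable, and indices with $r_k=\infty$ occur only in singleton chains. Therefore
$$|\mathcal C(r)|\le T+\prod_{\alpha\in\mathcal S_T}(1+T^\alpha)\le T^{\kappa+o(1)}.\qquad∎$$

### C.3 Proof of Corollary 2

Let $\gamma=\kappa/(2\kappa-1)$, $r_k=k^\gamma$ and $\lambda=(1-\gamma)/\gamma$. Then $i\prec j$ implies $i\le j^\lambda$. Hence $\Pi(r)\le d^{1/(1-\lambda)}=d^\kappa$, and Theorem 5 shows that this exponent is achievable.

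Suppose a smaller exponent $\gamma$ were achievable. By increasing it if necessary, assume $1/2<\gamma<\kappa/(2\kappa-1)$. Then $\gamma/(2\gamma-1)>\kappa$. So we can choose $0<\lambda<(1-\gamma)/\gamma$ and $m$ with $1+\lambda+\dots+\lambda^m>\kappa$.

For small $\varepsilon>0$ and large $d$, the profile $r_k=d^\varepsilon k^\gamma$ is attained, and the integers $d_j=\lfloor d^{\lambda^{m-j}}\rfloor$, $0\le j\le m$, form a chain for it. Theorem 1 gives $K\ge32^{-m-1}d^{1+\lambda+\dots+\lambda^m}$, a contradiction. ∎

### C.4 Proof of Corollary 3

For the upper bound, take $r_k=\sqrt k$. By (1), chains have at most $n=1+\log d/(2\log\Lambda)=O(\log d/\log\log d)$ elements. Hence $|\mathcal C(r)|\le(d+1)^n$, and Theorem 4 gives the required regret for large $d$.

For the lower bound, put $\rho=(\log d)^A$, $r_k=\rho\sqrt k$ and $b=\lceil\Lambda^2\rho^4\rceil$. Then $\log b=\Theta(\log\log d)$. The integers $1,b,\dots,b^m$ form a chain, where $m=\lfloor\log d/\log b\rfloor$. By Theorem 1,
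$$\log K\ge\frac{m(m+1)}2\log b-(m+1)\log16=\Omega\Big(\frac{\log^2d}{\log\log d}\Big).\qquad∎$$
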